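\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand\cZ{{\mathcal Z}}
\newcommand\cG{{\mathcal G}}
\newcommand\cA{{\mathcal A}}
\newcommand\cM{{\mathcal M}}
\newcommand\EE{{\mathbb E}}
\newcommand\PP{{\mathbb P}}

\begin{document}

\title{Critical dynamics of the queueing process with excluded-volume effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time queue whose customers arrive with rate $\alpha$, approach the server as a totally asymmetric simple exclusion process with rate $p$, and are served with rate $\beta$. We determine its recurrence type for all parameters. Near the critical line, and starting from the matrix product state of a given length, the diffusively rescaled length converges to a Bessel process with constant drift. Its dimension is $1$, $1/2$ or $-1/2$ according as $\beta$ is smaller than, equal to or larger than $p/2$. On the critical line we prove that the mean length of an initially empty queue grows as $t^{1/2}$ for $\beta\le p/2$ and as $t^{1/4}$ for $\beta>p/2$, and we compute the amplitudes. We also obtain there the tail of the busy period and, for $\beta>p/2$, the exact asymptotic distance to the stationary state.
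\end{abstract}

\maketitle

\section{Introduction}

The state of the M/M/1 queue is a single integer, which at critical load behaves as a reflected Brownian motion. Arita \cite{A} gave the queue a spatial structure by letting the customers move as the particles of the totally asymmetric simple exclusion process (TASEP). The resulting model, with arrival rate $\alpha$, hopping rate $p$ and service rate $\beta$, is now called the exclusive queueing process. The main result of \cite{A} is a matrix product solution of the stationary master equation, together with the critical line $\alpha=\alpha_c$ bounding the region where this solution is normalizable. The line has a curved part, $\alpha_c=\beta(1-\beta/p)$ for $\beta\le p/2$, and a straight part, $\alpha_c=p/4$ for $\beta>p/2$. Uniqueness of the stationary state, assumed in \cite{A}, follows from the general theory of Markov chains (see the review \cite{AS5}). A discrete-time version was solved in \cite{AY}.

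Much less is known about the time evolution. Arita and Schadschneider solved the discrete-time model with deterministic hopping \cite{AS2}. For stochastic hopping they used domain-wall and hydrodynamic arguments and simulations \cite{AS1,AS3,AS4}. The work closest to ours is \cite{AS4}. Its simulations with parallel update indicate that the mean length grows as $t^{1/2}$ on the curved part and as $t^{1/4}$ on the straight part. The authors conjectured the amplitude in the first case, and left it as an open problem to explain the exponent $1/4$ by a mapping to a simple model.

Here we find such a mapping and prove it for the continuous-time model of \cite{A}: near the critical line the length converges to a Bessel process, whose dimension is negative on the straight part. For the initially empty queue at $\alpha=\alpha_c$ we prove in particular that
\begin{align}\label{mean}
\langle L_t\rangle\sim
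\begin{cases}
2\sqrt{\beta t/\pi} & \beta<p/2,\\[1mm]
\dfrac{\Gamma(3/4)}{\Gamma(1/4)}\sqrt{2pt} & \beta=p/2,\\[3mm]
\dfrac{2p}{(2\beta-p)\,\Gamma(1/4)}\,(2pt)^{1/4} & \beta>p/2.
\end{cases}
\end{align}
The first amplitude is the continuous-time limit of the one conjectured in \cite{AS4}.

Anomalous growth of this kind, and the incomplete gamma function that appears below, are known for a single particle in a logarithmic potential \cite{CDH,KB,HMS}. The difficulty in our case is that the length is not a Markov process and the full process is not reversible. We overcome it by combining a monotone coupling with an exact identity, analogous to Burke's theorem \cite{Bu}, at the rear end of the queue. We also borrow three general techniques: the forward--backward martingale decomposition \cite{LZ}, the cutset argument for recurrence \cite{NW}, and the proof of H\"older estimates by rescaling \cite{Si}.

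Section II collects known facts on the open TASEP and the Bessel process. Section III describes the model and states the results. Section IV derives the basic estimates and settles the recurrence type. The scaling limit is proved in Section V and the asymptotics on the critical line in Section VI. Section VII concludes.

Throughout we set $p=1$. The general case is recovered by replacing $(\alpha,\beta,t)$ with $(\alpha/p,\beta/p,pt)$.

\section{Review of the open TASEP and the Bessel process}

\subsection{TASEP with open boundaries}

Sites are numbered from right to left, and $\tau_j\in\{0,1\}$ is the occupation number of site $j$. Consider the TASEP on the sites $M,\dots,1$ with entry rate $1$ and exit rate $\beta$. Its stationary weights are $\langle W|{\sf X}_{\tau_M}\cdots{\sf X}_{\tau_1}|V\rangle$ \cite{DEHP}. Here ${\sf X}_1=D$ is the semi-infinite matrix with ones on the diagonal and just above it and zeros elsewhere, ${\sf X}_0=E=D^{\rm T}$, and
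\begin{align}\label{rep}
\langle W|=(1,0,0,\dots),\qquad |V\rangle=(1,z,z^2,\dots)^{\rm T},\qquad z=1/\beta-1 .
\end{align}
Put
\begin{align}
\rho=\max\{1-\beta,\tfrac12\},\qquad \alpha_c=\rho(1-\rho),\qquad \sigma^2=2\alpha_c/\rho=\min\{2\beta,1\}.
\end{align}
The normalization $Z_M=\langle W|(D+E)^M|V\rangle$ satisfies \cite{DEHP}
\begin{align}\label{Zasy}
\beta^{-1}\alpha_c^{\ell}Z_{\ell-1}\sim\kappa\,\ell^{\delta-1},\qquad
(\delta,\kappa)=
\begin{cases}
\big(1,\ \frac{1-2\beta}{1-\beta}\big) & \beta<\frac12,\\[1mm]
\big(\frac12,\ \frac1{\sqrt\pi}\big) & \beta=\frac12,\\[1mm]
\big(-\frac12,\ \frac{\beta}{\sqrt\pi(2\beta-1)^2}\big) & \beta>\frac12 .
\end{cases}
\end{align}
Hence the stationary current $J_M=Z_{M-1}/Z_M$ tends to $\alpha_c$. We also recall that, with entry rate $\rho$ and exit rate $1-\rho$, the stationary state is the Bernoulli product measure of density $\rho$.

\subsection{Bessel process}

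For $\theta\in\mathbb R$ let $m(x)=x^{\delta-1}e^{\theta x}$, and let $\xi_t$ be the diffusion on $[0,\infty)$ with generator
\begin{align}\label{gen}
\cA v=\frac{\sigma^2}{2m}(mv')'=\frac{\sigma^2}{2}\Big[v''+\Big(\frac{\delta-1}{x}+\theta\Big)v'\Big].
\end{align}
The origin is instantaneously reflecting for $\delta=1,\frac12$ and absorbing for $\delta=-\frac12$. For $\theta=0$, $\xi/\sigma$ is the Bessel process of dimension $\delta$. We use the following classical facts \cite{BS,GY}.

The process is Feller on $[0,\infty]$, with $\infty$ a trap that is not reached from finite points. Let $\lambda>0$, and let $G$ be continuous and polynomially bounded on $[0,\infty)$. Then
\begin{align}\label{res}
v(x)=\lambda\int_0^\infty e^{-\lambda t}\,\EE_xG(\xi_t)\,dt
\end{align}
is the only polynomially bounded solution, continuous at $0$, of
\begin{align}\label{ode}
\cA v=\lambda(v-G),\qquad
\begin{cases}(mv')(0+)=0 & \delta>0,\\ v(0)=G(0) & \delta<0.\end{cases}
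\end{align}

Now let $\theta=0$, and let $\gamma_a$ denote a gamma variable with shape $a$ and scale $1$. If $\delta>0$ and $\xi_0=0$, then $\xi_t^2/(2\sigma^2t)$ has the law of $\gamma_{\delta/2}$. If $\xi_0=x$, the hitting time $T_0$ of the origin satisfies
\begin{align}\label{hit}
T_0\overset{d}{=}\frac{x^2}{2\sigma^2\gamma_\nu},\qquad \nu=1-\frac\delta2 .
\end{align}
The function $\varphi(x)=\EE_xe^{-\lambda T_0}$ is the only bounded solution of $\cA\varphi=\lambda\varphi$ with $\varphi(0+)=1$. It decays exponentially, and
\begin{align}\label{phi}
\frac{\sigma^2}2m(x)\varphi'(x)=-\lambda\int_x^\infty\varphi m .
\end{align}

\section{Model and results}

\subsection{Model}

The state space $S$ consists of the empty state $\emptyset$ and the words $w=(1,\tau_{L-1},\dots,\tau_1)$. We write $L(w)$ for the length and $N(w)$ for the number of particles. Let $1w$ be the state obtained by adding a particle at site $L(w)+1$. This transition occurs at the jumps of a Poisson process $A_t$ of rate $\alpha>0$.

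Each site $j$ carries an independent Poisson clock. For $j\ge2$ it has rate $1$, and at a ring a particle at $j$ moves to $j-1$ if that site is empty. For $j=1$ it has rate $\beta>0$, and at a ring a particle at site $1$ leaves. We denote the process by $w_t$, its generator by $\cG$, the number of departures by $Q_t$, and the hitting time of $\emptyset$ by $T$. A busy period has the law of $T$ for $w_0=(1)$.

The process does not explode, since $L_t\le L_0+A_t$. It is irreducible. Indeed, every state leads to $\emptyset$. From $\emptyset$ one reaches $w$ by admitting $L(w)$ particles, serving $L(w)-N(w)$ of them and moving the rest into place.

The solution of $\mu\cG=0$ found in \cite{A} is the positive measure
\begin{align}\label{mu}
\mu(\emptyset)=1,\qquad
\mu(1,\tau_{L-1},\dots,\tau_1)=\frac{\alpha^L}{\beta}\langle W|{\sf X}_{\tau_{L-1}}\cdots{\sf X}_{\tau_1}|V\rangle .
\end{align}
We use it for all $\alpha$, whether or not $\cZ=\mu(S)$ is finite. By \eqref{Zasy},
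\begin{align}\label{level}
\mu(L=\ell)\sim\kappa\,\ell^{\delta-1}(\alpha/\alpha_c)^\ell
\end{align}
uniformly in $\alpha$. When $\cZ<\infty$ we put $P_{\rm st}=\mu/\cZ$. On the straight part of the critical line, $\cZ=2\beta/(2\beta-1)$ \cite{A}.

\subsection{Results}

\begin{theorem}\label{T1}
The process is positive recurrent if $\alpha<\alpha_c$, or if $\alpha=\alpha_c$ and $\beta>\frac12$. It is null recurrent if $\alpha=\alpha_c$ and $\beta\le\frac12$. It is transient if $\alpha>\alpha_c$, and then $N_t/t\to\alpha-\alpha_c$ almost surely.
\end{theorem}

The positive recurrent region is the one found in \cite{A}, and the growth rate above the line was predicted in \cite{AS1,AS3}. Our main results are the next two.

\begin{theorem}\label{T2}
Fix $\beta>0$, $\theta\in\mathbb R$ and $x\ge0$. Let $\alpha=\alpha_n$ satisfy
\begin{align}\label{window}
n(\alpha_n/\alpha_c-1)\to\theta\qquad(n\to\infty).
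\end{align}
Let $w_0$ have the law $\mu(\,\cdot\mid L=\lfloor nx\rfloor)$, so that $w_0=\emptyset$ if $x=0$. Then $(L_{n^2t}/n,\,N_{n^2t}/n)_{t\ge0}$ converges in law, in the Skorokhod topology, to $(\xi_t,\rho\xi_t)_{t\ge0}$, where $\xi$ is the diffusion \eqref{gen} started at $x$.
\end{theorem}

For $\beta>\frac12$ and $x=0$ this limit is identically zero. The growth of the mean length is then due to rare long busy periods, which are described by parts (b) and (c) below.

\begin{theorem}\label{T3}
Let $\alpha=\alpha_c$ and $w_0=\emptyset$. The following hold as $t\to\infty$.

(a) If $\beta\le\frac12$, then $L_t^2/(2\sigma^2t)$ converges in law to $\gamma_{\delta/2}$, and for every $k>0$
\begin{align}\label{moma}
\langle L_t^k\rangle\sim\rho^{-k}\langle N_t^k\rangle\sim\frac{\Gamma((\delta+k)/2)}{\Gamma(\delta/2)}\,(2\sigma^2t)^{k/2}.
\end{align}

(b) If $\beta>\frac12$, put $c=\kappa/\cZ=1/[2\sqrt\pi(2\beta-1)]$. For every $y>0$ and $k>\frac12$,
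\begin{align}
\PP(L_t>y\sqrt t)&\sim c\,t^{-1/4}\int_y^\infty\frac{\Gamma(5/4,x^2/2)}{\Gamma(5/4)}\,\frac{dx}{x^{3/2}},\label{tail}\\
\langle L_t^k\rangle\sim2^k\langle N_t^k\rangle&\sim\frac{2c\,\Gamma(1+k/2)}{(2k-1)\Gamma(5/4)}\,(2t)^{k/2-1/4},\label{momb}\\
\sup_{B\subset S}|\PP(w_t\in B)-P_{\rm st}(B)|&\sim\frac{2c}{\Gamma(5/4)}\,(2t)^{-1/4},\label{tv}
\end{align}
where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

(c) For every $\beta>0$ the busy period satisfies
\begin{align}\label{busy}
\PP_{(1)}(T>t)\sim\frac{2\kappa}{\rho\,\Gamma(\nu)}\,(2\sigma^2t)^{-\nu},
\end{align}
where $\nu=\frac12,\frac34,\frac54$ for $\beta<\frac12$, $\beta=\frac12$, $\beta>\frac12$, respectively.
\end{theorem}

The case $k=1$ gives \eqref{mean}.

\section{Stationary measure and recurrence}

We write $\mu(f;B)=\sum_{w\in B}\mu(w)f(w)$ and $\nabla f(w)=f(1w)-f(w)$. The letter $C$ denotes constants that may change from line to line.

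\subsection{Flux identity}

\begin{lemma}\label{Lflux}
For every function $f$ on $S$ and every $\ell\ge0$,
\begin{align}\label{flux}
\mu(\cG f;L\le\ell)=\alpha\,\mu(\nabla f;L=\ell).
\end{align}
The measure $\mu$ is invariant. If $f$ depends only on $L$ and $\nabla f$ has finite support, then the process started from the (possibly infinite) measure $\mu$ satisfies
\begin{align}\label{LZ}
\EE_\mu\Big[\sup_{r,s\le t}|f(w_r)-f(w_s)|^2\Big]\le64\,\alpha t\,\mu\big((\nabla f)^2\big).
\end{align}
\end{lemma}

\begin{pf}
Each state $w$ is entered from exactly one longer state $w'$. For $w=(1,u)$ it is $w'=(1,0,u)$, and for $w=\emptyset$ it is $w'=(1)$. Since $\langle W|E=\langle W|$ and $\mu((1))=\alpha/\beta$, in both cases
\begin{align}\label{burke}
\mu(w')\cG(w',w)=\alpha\mu(w).
\end{align}
Expand the left side of \eqref{flux} in the values of $f$. By $\mu\cG=0$ and \eqref{burke}, the coefficient of $f(w)$ is $0$ if $L(w)<\ell$ and $-\alpha\mu(w)$ if $L(w)=\ell$. The remaining terms are $\alpha\mu(w)f(1w)$ with $L(w)=\ell$. This proves \eqref{flux}.

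Consider the reversed chain, which jumps from $w$ to $w'$ with rate $\mu(w')\cG(w',w)/\mu(w)$. It has the same total jump rates as the original chain. By \eqref{burke} its length increases with rate exactly $\alpha$ in every state, so it does not explode. Comparison of path densities shows that time reversal on $[0,t]$ maps $\PP_\mu$ to the law of the reversed chain started from $\mu$. In particular $\mu$ is invariant.

Let $\cM_s=\int_0^s\nabla f(w_{r-})(dA_r-\alpha\,dr)$, and let $\hat\cM_s$ be the same functional of the reversed path and its length increases. Each is a martingale in its own direction of time, with second moment $\alpha t\,\mu((\nabla f)^2)$ at time $t$. A decrease of $L$ is an increase for the reversed path, and the two compensators cancel. Hence, except at jump times,
\[
f(w_s)-f(w_0)=\cM_s-(\hat\cM_t-\hat\cM_{t-s}).
\]
Doob's inequality, applied for each initial state and summed against $\mu$, gives \eqref{LZ}.
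\end{pf}

We shall combine \eqref{flux} with the elementary inequality
\begin{align}\label{square}
\cG(f^2)\ge2f\,\cG f+\alpha(\nabla f)^2 .
\end{align}

\subsection{Monotonicity and density profile}

Let $H_w(j)$ be the number of particles on the sites $i\ge j$, and write $w\le w'$ if $H_w\le H_{w'}$. A ring at $j\ge2$ replaces $H(j)$ by $\max\{H(j+1),H(j-1)-1\}$. A ring at $1$ replaces $H(1)$ by $H(2)$. An arrival adds $1$ to $H(j)$ for $j\le L+1$. All these maps are monotone, so processes driven by the same clocks and arrivals stay ordered. The functions $L$ and $N$ are increasing, and $\emptyset\le w\le1w$.

Define the flat state $w^\ell$ of length $\ell$ by $H_{w^\ell}(j)=\lceil\rho(\ell+1-j)_+\rceil$. It increases with $\ell$. We call a state $w$ of length $\ell$ \emph{regular} if
\[
|H_w(j)-\rho(\ell+1-j)|\le\ell^{2/3}\qquad(1\le j\le\ell).
\]
Flat states are regular. Since $\rho\ge\frac12$, every state satisfies
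\begin{align}\label{dom}
w\le w^{2L(w)},
\end{align}
and a regular state of length $\ell$ satisfies, with $d=\lceil2\ell^{2/3}\rceil$,
\begin{align}\label{sand}
w^{(\ell-d)_+}\le w\le w^{\ell+d},\qquad |N(w)-\rho\ell|\le\ell^{2/3}.
\end{align}

\begin{lemma}\label{Lreg}
For every $\ell\ge0$ we have $\mu(L=\ell)\le(\alpha/\alpha_c)^\ell$ and
\begin{align}\label{irreg}
\mu(L=\ell,\ w\text{ not regular})\le2\ell\,e^{-\ell^{1/3}/2}\,(\alpha/\alpha_c)^\ell .
\end{align}
\end{lemma}

\begin{pf}
Let $|V_*\rangle$ be the vector in \eqref{rep} with $z$ replaced by $\rho/(1-\rho)=\max\{z,1\}\ge|z|$. Entry by entry,
\[
\alpha_cD|V_*\rangle=\rho|V_*\rangle,\qquad \alpha_cE|V_*\rangle\le(1-\rho)|V_*\rangle .
\]
The matrices are nonnegative and $\alpha_c\le\beta$. Therefore $\mu(1,\tau_{\ell-1},\dots,\tau_1)$ is at most $(\alpha/\alpha_c)^\ell$ times the Bernoulli probability of $(\tau_{\ell-1},\dots,\tau_1)$ at density $\rho$. Under that Bernoulli measure the mean of $H(j)$ is within $\frac12$ of $\rho(\ell+1-j)$. Hoeffding's inequality and a sum over $j$ give \eqref{irreg}.
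\end{pf}

\subsection{Comparison with the TASEP}

Let $\eta_t$ be the TASEP on all sites $j\ge1$ with exit rate $1-\rho\le\beta$. It starts from the Bernoulli measure of density $\rho$, independently of everything else. It uses the hopping clocks of the queue and an independent thinning of its service clock. Let $Q^*_t$ count its departures. Note that $Q^*$, $A$ and $w_0$ are independent.

\begin{lemma}\label{Lcomp}
We have $\EE Q_t^*=\alpha_ct$ and, for $k\ge1$,
\begin{align}\label{Qstar}
\Big\|\sup_{s\le t}|Q^*_s-\alpha_cs|\Big\|_k\le C_k(1+\sqrt t).
\end{align}
If the queue is nonempty throughout $[s,t]$, then
\begin{align}\label{comp}
N_t\le N_s+\Delta_s+(A_t-A_s)-(Q^*_t-Q^*_s),\qquad
\Delta_s=\max_{0\le j\le L_s}\sum_{i\le j}\big(\eta_s(i)-\tau_i(s)\big).
\end{align}
For $\alpha\le1$ and every initial state,
\begin{align}\label{apriori}
\Big\|\sup_{s\le t}N_s\Big\|_k\le L_0+C_k(1+\sqrt t)+2|\alpha-\alpha_c|t .
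\end{align}
\end{lemma}

\begin{pf}
First replace $\eta$ by the stationary TASEP on $M\ge2$ sites with entry rate $\rho$. In its time reversal, departures become entries at site $1$ with rate $\rho$. Write
\[
Q_s^*-\alpha_cs=\rho\Big[Q^*_s-(1-\rho)\int_0^s\eta_r(1)\,dr\Big]+(1-\rho)\Big[Q^*_s-\rho\int_0^s(1-\eta_r(1))\,dr\Big].
\]
The first bracket is a martingale, and the second is an increment of a martingale of the reversed process. Both martingales have quadratic variation $Q_t^*$ on $[0,t]$, which is dominated by a Poisson variable of mean $t$. This gives the mean, and the Burkholder--Davis--Gundy inequality gives \eqref{Qstar}, uniformly in $M$. During a bounded time interval, the sites whose clocks do not ring cut the half-line into finite pieces. The departure process on that interval therefore does not depend on $M$ once $M$ is large, and both statements pass to the limit.

For \eqref{comp}, fill all sites $i>L_t$ of the queue with virtual particles, and call the resulting occupation numbers $\tilde\tau_i$. Set
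\[
K_t(j)=Q_t+\sum_{i<j}\tilde\tau_i(t),\qquad K^*_t(j)=Q^*_t+\sum_{i<j}\eta_t(i).
\]
An arrival does not change $K$. While the queue is nonempty, a ring at $j$ acts by the monotone map
\begin{align}\label{Krule}
K(j)\mapsto\min\{K(j+1),K(j-1)+1\},\qquad K(0):=\infty,
\end{align}
which never lowers $K(j)$. If the last particle moves, the values $K(i)$ with $i>j$ also increase. The function $K^*$ follows \eqref{Krule}, except that it ignores some rings at site $1$. Arguing ring by ring in each finite piece, we see that $\sup_j(K^*(j)-K(j))$ does not increase during $[s,t]$. At time $s$ it equals $Q^*_s-Q_s+\Delta_s$, and at time $t$ it is at least $Q^*_t-Q_t$. This is \eqref{comp}.

Finally, $N_s+\Delta_s\le L_s$. Applying \eqref{comp} from time $0$ or from the start of the current busy period, we get $\sup_{s\le t}N_s\le L_0+1+2\sup_{s\le t}|A_s-Q^*_s|$. This implies \eqref{apriori}.
\end{pf}

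\subsection{Recurrence and transience}

We now prove Theorem \ref{T1}.

\subsubsection{Case $\alpha\le\alpha_c$}

The function $g(w)=\PP_w(T=\infty)$ is increasing and vanishes at $\emptyset$, and $\cG g=0$ away from $\emptyset$. Put $\chi=\cG g(\emptyset)=\alpha g((1))$. By \eqref{flux}, $\alpha\mu(\nabla g;L=\ell)=\chi$ for every $\ell$. By Lemma \ref{Lreg}, $\mu(L=\ell)\le1$. The Cauchy--Schwarz inequality on each level, followed by \eqref{square} and \eqref{flux}, gives
\[
(\ell+1)\frac{\chi^2}{\alpha}\le\alpha\,\mu\big((\nabla g)^2;L\le\ell\big)\le\alpha\,\mu\big(\nabla(g^2);L=\ell\big)\le2\chi .
\]
Since $\ell$ is arbitrary, $\chi=0$ and the process is recurrent. Its invariant measure is then unique up to a factor. It is thus positive recurrent exactly when $\cZ<\infty$, which is decided by \eqref{level}.

\subsubsection{Case $\alpha>\alpha_c$}

Choose $M$ with $J_M<\alpha$. Run the open TASEP on $M$ sites with the clocks of the queue, using clock $M+1$ for entries. Let $Q^M_t$ count its departures, so that $Q^M_t/t\to J_M$ almost surely. Define $K^M(j)$ for $j\le M+1$ as above. It follows \eqref{Krule} with $K^M(M+2):=\infty$. Hence $\max_{j\le M+1}(K(j)-K^M(j))$ does not increase while $L>M$, and
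\begin{align}\label{lower}
N_t\ge N_s-M+(A_t-A_s)-(Q^M_t-Q^M_s)\qquad\text{if }L>M\text{ on }[s,t).
\end{align}
Since $A_t-Q^M_t\to\infty$, a queue with sufficiently large $N_0$ has $L_t\ge N_t>M$ forever with positive probability. The process is therefore transient.

It follows that $L_t>M$ for all large $t$. Now \eqref{lower} gives $\liminf N_t/t\ge\alpha-J_M$, and we let $M\to\infty$. By \eqref{Qstar} with $k=4$ and the Borel--Cantelli lemma, $Q_t^*/t\to\alpha_c$. Thus \eqref{comp} gives $\limsup N_t/t\le\alpha-\alpha_c$, which completes the proof.

\section{Scaling limit}

In this section $n$ runs through an arbitrary sequence of real numbers tending to infinity, and \eqref{window} holds. Bounds are understood for large $n$. Put
\[
X=L/n,\qquad X_t=L_{n^2t}/n,\qquad \mu_n=\mu/(\kappa n^\delta).
\]
By \eqref{level}, $n\mu_n(L=\lfloor nx\rfloor)\to m(x)$ locally uniformly on $(0,\infty)$. We denote by $\PP_n$ the stationary path measure with initial measure $\mu_n$, and by $\EE_n$ its integral. It is not a probability measure.

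\subsection{Averaging}

The following proposition is the central step. It identifies the flux in \eqref{flux} with a macroscopic gradient.

\begin{proposition}\label{Pav}
Let $v_n\ge0$ be increasing functions on $S$. Suppose that $v_n$ and $n^2\cG v_n$ are bounded on $\{a\le X\le b\}$, uniformly in $n$, whenever $0<a<b$. Put
\begin{align}\label{Fn}
F_n(x)=\mu_n(n^2\cG v_n;X\le x).
\end{align}
Then the $F_n$ are locally bounded on $(0,\infty)$, uniformly in $n$. Every subsequence has a further subsequence along which, for some $v\in C^1(0,\infty)$,
\begin{align}\label{limits}
v_n(w)-v(X(w))\to0,\qquad F_n(x)\to F(x)=\frac{\sigma^2}{2}m(x)v'(x).
\end{align}
The convergence is uniform for regular $w$, with $X(w)$ and $x$ in compact subsets of $(0,\infty)$.
\end{proposition}

\begin{pf}
\emph{Step 1: compactness.} Fix $0<a<b$ and let $g_n=n\nabla v_n\ge0$. By \eqref{flux},
\begin{align}\label{Fg}
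F_n(x)=\alpha n\,\mu_n(g_n;L=\lfloor nx\rfloor).
\end{align}
By \eqref{Fn}, $|F_n(x)-F_n(y)|\le C(|x-y|+1/n)$ on $[a,b]$. Put $\mathcal E_n=\mu_n(g_n^2;a<X\le b)$. Sum \eqref{square} over $\{a<X\le b\}$ and use \eqref{flux} for $v_n^2$. Since $0\le\nabla(v_n^2)\le C\nabla v_n$ on the two boundary levels, we obtain $\mathcal E_n\le C(1+F_n(b))$. Averaging \eqref{Fg} over the levels gives $F_n(b)\le C(1+\sqrt{\mathcal E_n})$. Thus $\mathcal E_n$ and $F_n$ are bounded.

By the Arzel\`a--Ascoli and Helly theorems, we may pass to a subsequence along which $F_n$ converges locally uniformly to a continuous $F$, and $v_n(w^{\lfloor nx\rfloor})$ converges pointwise to a nondecreasing $v(x)$. Using \eqref{sand} at the continuity points of $v$, and \eqref{irreg} for the irregular states, we get by bounded convergence
\begin{align}\label{L1}
\mu_n\big(|v_n-v(X)|;a\le X\le b\big)\to0 .
\end{align}
It remains to prove that, for smooth $\phi$ with compact support in $(a,b)$,
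\begin{align}\label{weak}
\int\phi F=-\frac{\alpha_c}{\rho}\int(\phi m)'v .
\end{align}
Indeed, \eqref{weak} shows that the monotone function $v$ is $C^1$ with $F=\frac{\sigma^2}2mv'$. The convergence of the monotone functions $v_n(w^{\lfloor nx\rfloor})$ is then locally uniform, and \eqref{sand} gives the first limit in \eqref{limits}.

We prove \eqref{weak} by computing in two ways the response of $v_n$ to the arrivals during a short time $h\in(0,1]$. Below, $O(h^r)$ denotes a quantity whose absolute value has $\limsup_n$ at most $Ch^r$, with $C$ independent of $h$. Applying \eqref{LZ} to a piecewise linear function of $X$, we have for fixed $0<x<y$
\begin{align}\label{cross}
\PP_n\big(X\text{ visits both }[0,x]\text{ and }[y,\infty)\text{ during }[0,h]\big)=O(h).
\end{align}
Let $B_t=(A_{n^2t}-\alpha n^2t)/n$. It is independent of $w_0$, and $\EE B_h^4=O(h^2)$. For uniformly bounded random variables $U$, H\"older's inequality therefore shows that
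\begin{align}\label{holder}
\EE_n\big[|U|;X_0\in\operatorname{supp}\phi\big]=O(h)\quad\Longrightarrow\quad\EE_n[\phi(X_0)B_hU]=O(h^{5/4}).
\end{align}
Let $\tilde v$ equal $v$ on $[a,b]$, $v(a)$ on $(-\infty,a]$ and $v(b)$ on $[b,\infty)$. The response in question is
\[
R_n=\EE_n[\phi(X_0)B_h\,\tilde v(X_h)].
\]

\emph{Step 2: the response in terms of the flux.} Let $\zeta$ be the first time at which $X_t\notin(a,b)$, and put
\[
\cM_t=v_n(w_{n^2t})-v_n(w_0)-\int_0^tn^2\cG v_n(w_{n^2s})\,ds .
\]
Stopped at $\zeta$, this is a martingale whose predictable covariation with $B$ has density $\alpha g_n$. Hence
\[
\EE_n[\phi(X_0)B_h\cM_{h\wedge\zeta}]=\alpha\int_0^h\EE_n\big[\phi(X_0)1_{\{s<\zeta\}}\,g_n(w_{n^2s})\big]ds .
\]
The difference $\phi(X_0)1_{\{s<\zeta\}}-\phi(X_s)$ vanishes unless $X_s\in(a,b)$. Since $\phi(X_\zeta)=0$, it is bounded by the oscillation of $\phi(X)$ on $[0,h]$, whose $L^2(\PP_n)$ norm is $O(h^{1/2})$ by \eqref{LZ}. By the Cauchy--Schwarz inequality, stationarity and the bound on $\mathcal E_n$, the right side is $\alpha h\,\mu_n(\phi(X)g_n)+O(h^{3/2})$. By \eqref{Fg} this equals $h\int\phi F+O(h^{3/2})$.

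On the left side, $v_n(w_0)$ contributes zero and the time integral contributes $O(h^{3/2})$. By \eqref{L1} and \eqref{cross}, we may apply \eqref{holder} to $U=v_n(w_{n^2(h\wedge\zeta)})-\tilde v(X_h)$. Thus
\begin{align}\label{R1}
R_n=h\int\phi F+O(h^{5/4}).
\end{align}

\emph{Step 3: replacing the departures.} Let
\[
Y=\frac{A_{n^2h}-Q^*_{n^2h}}{\rho n},\qquad U=\tilde v(X_0+Y)-\tilde v(X_h),\qquad I=(a/2,2b).
\]
The pair $(B_h,Y)$ is independent of $w_0$. By Lemma \ref{Lcomp} and the independence of $A$ and $Q^*$,
\begin{align}\label{Ymom}
\EE Y=O(h),\quad \EE Y^2=O(h),\quad \EE[B_hY]=\alpha h/\rho,\quad \EE[|B_h|Y^2]=O(h^{3/2}).
\end{align}
We claim that $\EE_n[|U|;X_0\in I]=O(h)$. It is enough to bound the integrals of the negative part $U^-$ and of $U$ itself.

On $\{X_0\in I\}$, outside an event of measure $O(h)$, the following hold: $X$ stays in $[a/4,4b]$ up to time $h$, the states $w_0$ and $w_{n^2h}$ are regular, and $\Delta_0\le Cn^{2/3}$. This follows from \eqref{cross}, \eqref{irreg} and Hoeffding's inequality for $\eta_0$. Then \eqref{comp} and \eqref{sand} give $X_0+Y\ge X_h-Cn^{-1/3}$, so that
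\[
U^-\le\tilde v(X_h)-\tilde v(X_h-Cn^{-1/3}).
\]
By stationarity and telescoping, the right side has integral at most $Cn^{-1/3}$. Hence $\EE_n[U^-;X_0\in I]=O(h)$.

The function $\tilde v(X)-v(b)$ vanishes outside a finite set of states, so stationarity gives $\EE_n[\tilde v(X_h)-\tilde v(X_0)]=0$. The event $X_0\notin I$ contributes $O(h)$ to this integral by \eqref{cross}. Therefore
\[
\EE_n[\tilde v(X_h)-\tilde v(X_0);X_0\in I]=O(h).
\]
Next, Riemann sums of the translates of the bounded monotone function $\tilde v$ converge uniformly in the translation. Therefore
\[
\EE_n[\tilde v(X_0+Y)-\tilde v(X_0);X_0\in I]=\EE\Psi(Y)+o(1),\qquad
\Psi(y)=\int_I[\tilde v(x+y)-\tilde v(x)]m(x)\,dx .
\]
The function $\Psi$ is bounded. For $|y|<a/2$ it equals $\int d\tilde v(x)\int_{x-y}^xm$, which is smooth in $y$. Hence $|\Psi(y)-\Psi'(0)y|\le Cy^2$ for all $y$, and $\EE\Psi(Y)=O(h)$ by \eqref{Ymom}. Thus $\EE_n[U;X_0\in I]=O(h)$, and the claim follows.

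\emph{Step 4: the response in terms of the gradient.} By Step 3 and \eqref{holder}, we may replace $\tilde v(X_h)$ by $\tilde v(X_0+Y)$ in $R_n$. Summing over $X_0$ as above, we find
\[
R_n=\EE[B_h\Theta(Y)]+O(h^{5/4}),\qquad \Theta(y)=\int(\phi m)(x-y)\,\tilde v(x)\,dx .
\]
The function $\Theta$ has a bounded second derivative, and $\Theta'(0)=-\int(\phi m)'v$. Taylor's formula and \eqref{Ymom} give
\begin{align}\label{R2}
R_n=-h\,\frac{\alpha_c}{\rho}\int(\phi m)'v+O(h^{5/4}).
\end{align}
Compare \eqref{R1} with \eqref{R2}, divide by $h$ and let $h\to0$. This proves \eqref{weak}.
\end{pf}

\subsection{Behavior near the empty state}

Proposition \ref{Pav} says nothing about lengths $o(n)$. We control them by applying it again on smaller scales.

\begin{lemma}\label{Lhol}
Let $v_n\ge0$ be increasing. Suppose that for each $R$ the functions $v_n$ and $n^2\cG v_n$ are bounded on $\{1\le L\le Rn\}$, uniformly in $n$. Then
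\begin{align}\label{hol}
0\le v_n(w)-v_n(\emptyset)\le C\,(L(w)/n)^{3/4}\qquad(L(w)\le n).
\end{align}
\end{lemma}

\begin{pf}
By Proposition \ref{Pav}, $F_n(1)$ is bounded. Isolating the term $w=\emptyset$ in \eqref{Fn} gives $n^2|\cG v_n(\emptyset)|\le Cn^\delta+C\mu(L\le n)\le Cn$.

By \eqref{dom} it suffices to bound
\[
\Lambda_n=\max_{1\le\ell\le2n}(n/\ell)^{3/4}\big[v_n(w^\ell)-v_n(\emptyset)\big].
\]
Suppose that $\Lambda_n\to\infty$ along a subsequence, and let $\ell_n$ attain the maximum. Then $\ell_n/n\to0$. Define
\[
u_n=\frac{v_n-v_n(\emptyset)}{\Lambda_n(\ell_n/n)^{3/4}} .
\]
These functions are increasing, with $u_n(\emptyset)=0$, $u_n(w^{\ell_n})=1$ and $u_n\le(2L/\ell_n)^{3/4}$ for $L\le n$. Moreover,
\[
|\cG u_n(\emptyset)|\le Cn^{-1/4},\qquad \ell_n^2|\cG u_n|\le C(\ell_n/n)^{5/4}\quad\text{on }\{1\le L\le n\}.
\]

If $\ell_n$ equals a constant $\ell$ along a subsequence, we extract a pointwise limit $u\ge0$. It satisfies $\cG u=0$ at $\alpha=\alpha_c$, with $u(\emptyset)=0$ and $u(w^\ell)=1$. This contradicts irreducibility.

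Otherwise $\ell_n\to\infty$. We apply Proposition \ref{Pav} to $u_n$ with the scale $\ell_n$ in place of $n$. On this scale \eqref{window} holds with $\theta=0$. The limiting flux is constant, so the limit function is $u(x)=c_1+c_2x^{2-\delta}$. It satisfies $0\le u(x)\le(2x)^{3/4}$ for all $x>0$. Letting $x\to0$ gives $c_1=0$. Letting $x\to\infty$ gives $c_2=0$, because $2-\delta\ge1$. This contradicts $u(1)=1$.
\end{pf}

\subsection{Convergence}

Let $G\ge0$ be continuous, nondecreasing and polynomially bounded on $[0,\infty)$. For $\lambda>0$ put
\begin{align}\label{vn}
G_n(w)=G\Big(\frac{N(w)}{\rho n}\Big),\qquad v_n(w)=\lambda\int_0^\infty e^{-\lambda t}\,\EE_wG_n(w_{n^2t})\,dt .
\end{align}

\begin{lemma}\label{Lres}
For these $v_n$, the limits \eqref{limits} hold along the whole sequence, with $v$ given by \eqref{res}. In addition \eqref{hol} holds and $v_n(\emptyset)\to v(0)$.
\end{lemma}

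\begin{pf}
The function $v_n$ is increasing by the monotone coupling. By \eqref{apriori}, $v_n\le C(1+X)^k$ for some $k$. Conditioning on the first jump gives $n^2\cG v_n=\lambda(v_n-G_n)$. Thus Proposition \ref{Pav} and Lemma \ref{Lhol} apply.

Consider a subsequential limit $v$. It is polynomially bounded, and \eqref{hol} gives $v_n(\emptyset)\to v(0):=v(0+)$. By \eqref{Fn}, \eqref{sand} and \eqref{irreg},
\[
F(y)-F(x)=\lambda\int_x^y(v-G)m ,
\]
so $\cA v=\lambda(v-G)$.

If $\delta>0$, then $|F(x)|\le C\limsup_n\mu_n(X\le x)\le Cx^\delta$ for $x\le1$. Hence $(mv')(0+)=0$.

If $\delta=-\frac12$, the boundedness of $F_n(1)$ gives $\mu(v_n-G_n;L\le n)\to0$. For each fixed $w$ we have $v_n(w)-G_n(w)\to v(0)-G(0)$. On $\{L\le n\}$, $\mu$ is bounded by a multiple of the finite measure \eqref{mu} at $\alpha=\alpha_c$, and it converges pointwise to that measure. Dominated convergence gives $v(0)=G(0)$.

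In both cases $v$ is the unique solution of \eqref{ode}, so the whole sequence converges.
\end{pf}

To prove Theorem \ref{T2} we use the following criterion \cite[Ch.~4, Cor.~8.7]{EK}. Let $\xi$ be a Feller process on a compact metric space, with generator $\cA$. Consider Markov chains with generators $\cG_n$, and maps $\pi_n$ from their state spaces to that space. Assume:
\begin{itemize}
\item[(i)] on each bounded time interval, the $n$th chain stays in a set $S_n$ with probability tending to $1$;
\item[(ii)] for each $v$ in a core of $\cA$ there are $v_n$, with $v_n$ and $\cG_nv_n$ uniformly bounded, such that $v_n-v\circ\pi_n$ and $\cG_nv_n-(\cA v)\circ\pi_n$ tend to $0$ uniformly on $S_n$.
\end{itemize}
Then the images of the chains under $\pi_n$ converge in law to $\xi$, provided that their initial laws converge.

We take the space $[0,\infty]$, $\cG_n=n^2\cG$ and $\pi_n=X$. We let $S_n$ consist of the regular states and the states with $L\le\sqrt n$.

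For (i), note that the initial law is at most $Cn^{3/2}\mu$ by \eqref{level}. The total jump rate at $w$ is at most $\alpha+\beta+L(w)$. By invariance of $\mu$, the probability of visiting $w$ before time $n^2t$ is therefore at most
\[
Cn^{3/2}\mu(w)\big[1+n^2t(\alpha+\beta+L(w))\big].
\]
Fix $R>x$. By \eqref{irreg}, with probability tending to $1$ no irregular state with $\sqrt n<L\le Rn$ is visited. In that case the length can reach $\lfloor Rn\rfloor$ only if $N$ reaches $Rn/3$. By \eqref{apriori} this has probability at most $C/R$. Letting $R\to\infty$ proves (i).

For (ii), take $G$ bounded in \eqref{vn}. Such functions span a dense subspace of $C[0,\infty]$, so their resolvents \eqref{res} span a core. By \eqref{sand}, $G_n-G(X)\to0$ uniformly on $S_n$. The same holds for $v_n-v(X)$. For $X$ in a compact subset of $(0,\infty)$ this is Lemma \ref{Lres}, and for small $X$ it follows from \eqref{hol}. For regular $w$ with $X\ge R$ it follows from
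\[
v(R/2)-o(1)\le v_n(w)\le G(\infty)=v(\infty).
\]
Since $n^2\cG v_n=\lambda(v_n-G_n)$, this proves (ii).

Thus $X$ converges in law to $\xi$, which stays finite. Together with (i) and \eqref{sand}, this gives $N_{n^2t}/n-\rho X_t\to0$ in probability, locally uniformly in $t$. Theorem \ref{T2} follows.

\section{Average values on the critical line}

We now prove Theorem \ref{T3}. Here $\alpha=\alpha_c$ and $m(x)=x^{\delta-1}$. Since $\mu$ is invariant and $\mu(\emptyset)=1$,
\begin{align}\label{below}
\PP_\emptyset(w_t=w)\le\mu(w).
\end{align}
By \eqref{irreg}, the irregular states contribute a bounded amount to each moment of $L_t$ and $N_t$. On regular states, $|N^k-\rho^kL^k|\le\varepsilon L^k+C_\varepsilon$ for every $\varepsilon>0$. Hence $\langle N_t^k\rangle\sim\rho^k\langle L_t^k\rangle$ as soon as either side diverges.

\subsection{Case $\beta\le1/2$}

Apply Theorem \ref{T2} with $x=\theta=0$ and $n=\sqrt t$. Both $L_t/\sqrt t$ and $N_t/(\rho\sqrt t)$ converge in law to $(2\sigma^2\gamma_{\delta/2})^{1/2}$. By \eqref{apriori}, all powers of $N_t/\sqrt t$ are uniformly integrable. This proves (a).

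\subsection{Case $\beta>1/2$}

Here $\rho=\frac12$, $\sigma=1$ and $\nu=\frac54$. In \eqref{vn} take $G$ vanishing near $0$. Then $v(0)=0$, and $v(x)\le Cx^{3/4}$ for $x\le1$. For small $x>0$ we have $G_n=0$ on $\{X\le x\}$, so that
\[
\frac{F_n(x)}\lambda=\frac{\mu(L\le nx)}{\kappa}\,\sqrt n\,v_n(\emptyset)+\mu_n\big(v_n-v_n(\emptyset);X\le x\big).
\]
By \eqref{hol}, the last term lies between $0$ and
\begin{align}\label{small}
C\sqrt n\sum_{1\le\ell\le nx}\ell^{-3/2}(\ell/n)^{3/4}\le Cx^{1/4}.
\end{align}
Letting $n\to\infty$ and then $x\to0$, we obtain $\sqrt n\,v_n(\emptyset)\to cF(0+)/\lambda$.

To compute $F(0+)$, note that $F'=\lambda(v-G)m$ and \eqref{phi} imply
\[
\frac{d}{dx}\Big[F\varphi+\lambda v\int_x^\infty\varphi m\Big]=-\lambda G\varphi m .
\]
The bracket vanishes at infinity, and its second term is at most $Cx^{1/4}$ near $0$. Therefore
\begin{align}\label{laplace}
\sqrt n\,v_n(\emptyset)\to c\int_0^\infty G(x)\,\EE_x\big[e^{-\lambda T_0}\big]\,x^{-3/2}dx
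\end{align}
for every $\lambda>0$.

The function $t\mapsto\sqrt n\,\EE_\emptyset G_n(w_{n^2t})$ is nondecreasing, because $\emptyset$ is the smallest state. The left side of \eqref{laplace} is its Laplace--Stieltjes transform. The right side is the transform of the continuous function $c\int G(x)\PP_x(T_0\le t)x^{-3/2}dx$. The continuity theorem for Laplace transforms at $t=1$, together with \eqref{hit}, gives
\begin{align}\label{scal}
\sqrt n\,\EE_\emptyset G\Big(\frac{2N_{n^2}}{n}\Big)\to c\int_0^\infty G(x)\,\PP\big(\gamma_{5/4}\ge x^2/2\big)\,x^{-3/2}dx .
\end{align}

Approximating the indicator of $(y,\infty)$ from both sides gives \eqref{tail} with $2N_t$ in place of $L_t$. By \eqref{sand}, \eqref{irreg} and \eqref{below}, it then holds for $L_t$.

For the moments take $G(x)=(x^k-\varepsilon^k)_+$. By \eqref{below}, the omitted part of $x^k$ contributes to the left side of \eqref{scal} at most
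\[
\sqrt n\,\mu\big(\min\{2L/n,\varepsilon\}^k\big)\le C\varepsilon^{k-1/2}.
\]
For $k>\frac12$ we may let $\varepsilon\to0$, so \eqref{scal} holds for $G(x)=x^k$. The integral then equals $\EE(2\gamma_{5/4})^{k/2-1/4}/(k-\frac12)$, which gives \eqref{momb}.

\subsection{Busy period}

Let $\beta$ be arbitrary, and put $v_n(w)=1-\EE_we^{-T/n^2}$. This function is bounded and increasing and vanishes at $\emptyset$. Away from $\emptyset$ it satisfies $n^2\cG v_n=v_n-1$. By Proposition \ref{Pav} and Lemma \ref{Lhol}, every limit $v$ is bounded and solves $\cA v=v-1$ with $v(0+)=0$. Thus $v=1-\varphi$ with $\lambda=1$, and $F_n(x)\to\int_x^\infty\varphi m$ by \eqref{phi}. Isolating the term $w=\emptyset$ in \eqref{Fn} gives
\[
\Xi_n:=\alpha_cn^2\big(1-\EE_{(1)}e^{-T/n^2}\big)=\mu(1-v_n;1\le L\le nx)+\kappa n^\delta F_n(x).
\]

If $\delta>0$, the first term on the right is at most $C(nx)^\delta$. If $\delta=-\frac12$, it equals $\cZ-1-\mu(L>nx)-\mu(v_n;L\le nx)$, and $\mu(v_n;L\le nx)\le Cn^\delta x^{1/4}$ as in \eqref{small}. Letting $n\to\infty$ and then $x\to0$, we find
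\[
\Xi_n\sim\kappa n^\delta\int_0^\infty\varphi m\quad(\delta>0),\qquad
\Xi_n-(\cZ-1)\sim\kappa n^\delta\int_0^\infty(\varphi-1)m\quad(\delta=-\tfrac12).
\]
In the second case it follows that $\alpha_c\EE_{(1)}T=\cZ-1$. By \eqref{hit}, each of the two integrals equals
\[
\tfrac12\Gamma(\delta/2)\,(2\sigma^2)^{\delta/2}\,\EE\gamma_\nu^{\delta/2}=\frac{\Gamma(1-\nu)}{2\Gamma(\nu)}(2\sigma^2)^{1-\nu}.
\]

We use the following Tauberian theorem \cite[Thm.~8.1.6]{BGT}. Suppose that, as $s\downarrow0$, either $1-\EE e^{-sT}\sim C_0\Gamma(1-\nu)s^\nu$ with $0<\nu<1$, or $1-\EE e^{-sT}-s\EE T\sim C_0\Gamma(1-\nu)s^\nu$ with $1<\nu<2$. Then $\PP(T>t)\sim C_0t^{-\nu}$. With $s=n^{-2}$ we have
\[
C_0=\frac{\kappa(2\sigma^2)^{1-\nu}}{2\alpha_c\Gamma(\nu)}=\frac{2\kappa}{\rho\,\Gamma(\nu)}(2\sigma^2)^{-\nu},
\]
which proves (c).

\subsection{Relaxation to the stationary state}

It remains to prove \eqref{tv}, so let $\beta>\frac12$. Couple the initially empty queue with a stationary one. By monotonicity they agree once the stationary queue has become empty. In the stationary queue, busy periods start with rate $\alpha_c/\cZ$. By \eqref{busy}, the left side of \eqref{tv} is therefore at most
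\[
\PP_{P_{\rm st}}(T>t)=\frac{\alpha_c}{\cZ}\int_t^\infty\PP_{(1)}(T>s)\,ds\sim\frac{2c}{\Gamma(5/4)}(2t)^{-1/4}.
\]
For the lower bound take $B=\{L>y\sqrt t\}$. By \eqref{level} and \eqref{tail},
\[
t^{1/4}\big[P_{\rm st}(B)-\PP_\emptyset(w_t\in B)\big]\to c\int_y^\infty\PP\big(\gamma_{5/4}<x^2/2\big)\,x^{-3/2}dx .
\]
As $y\to0$ the right side tends to $2c\,\EE(2\gamma_{5/4})^{-1/4}=2c\,2^{-1/4}/\Gamma(5/4)$. The two bounds agree, and Theorem \ref{T3} is proved.

\section{Conclusion}

For the continuous-time exclusive queueing process, the matrix product measure determines the critical dynamics as well as the critical line. The power $\ell^{\delta-1}$ in the normalization of the open TASEP fixes the dimension $\delta$ of a limiting Bessel process. On the straight part of the line $\delta=-\frac12$. There an initially empty queue has length of order $\sqrt t$ with probability of order $t^{-1/4}$, which accounts for the growth exponent $1/4$.

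Our proofs cover continuous time and forward hopping only. They do not treat the discrete-time updates simulated in \cite{AS4}, the model with backward hopping of \cite{A}, or the velocity of the length above the critical line predicted in \cite{AS3}.

\end{document}
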